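# Viscosity-Projection Method with Noncontractive Viscosity Mappings for Equilibrium Problems and Asymptotically Strict Pseudocontractions in the Intermediate Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity-projection method for finitely many generalized equilibrium problems and continuous asymptotically strict pseudocontractions in the intermediate sense, with common solution set $\Omega\neq\emptyset$ in a Hilbert space. The Meir-Keeler contraction is replaced by a continuous mapping $f$, bounded on bounded sets, which satisfies an invariant-ball condition and is either condensing or of essential numerical radius less than one. With a greedy choice of the mapping applied at each step, the iterates converge strongly to a fixed point of $P_\Omega f$ whenever $P_\Omega f$ is strictly nonexpansive on $\Omega$ alone. More generally, it suffices that $P_\Omega f$ have a continuous strict Lyapunov function on $\Omega$ and at most countably many fixed points. The cyclic order may be kept if $f$ is also strictly nonexpansive everywhere, and this case contains a theorem of Wen. The threshold one is optimal. A bounded linear operator gives convergence under all compact perturbations, for all problems on bounded sets with a single solution, exactly when its radius is below one. Every nonlinear $f$ on the whole space with radius above one fails after a direct sum with a linear contraction and a compact perturbation.

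## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $F:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem asks for $x\in C$ with
$$F(x,y)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Its solution set is written $\mathrm{EP}(F,A)$. The case $A=0$ is the equilibrium problem of [1, 2]. The case $F=0$ is the variational inequality, whose solution set is written $\mathrm{VI}(C,A)$.

Following Sahu et al. [3], we call $T:C\to C$ an asymptotically $\lambda$-strict pseudocontraction in the intermediate sense if
$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\lambda\|(x-T^nx)-(y-T^ny)\|^2+e_n\tag{2}$$
for all $x,y\in C$ and $n\ge1$, where $0\le\lambda<1$, $1\le k_n\to1$ and $0\le e_n\to0$. Hybrid projection methods for such mappings were given in [3] and, together with problem (1), by Hu and Cai [4].

Moudafi [5] used a contraction $f$ to select a particular fixed point. Suzuki [6] allowed $f$ to be a Meir-Keeler contraction: for each $\epsilon>0$ there is $\delta>0$ such that $\|x-y\|<\epsilon+\delta$ implies $\|f(x)-f(y)\|<\epsilon$. Kimura and Nakajo [7] combined this with the shrinking projection method of Takahashi et al. [8].

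In 2013, Wen [9] applied their method to
$$\Omega=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\bigcap_{m=1}^M\mathrm{EP}(F_m,A_m).$$
With the resolvent steps $J_{m,n}$ defined in Section 2, his scheme is
$$\begin{aligned}
&x_1\in C,\quad C_1=C,\\
&u_n=J_{M,n}\cdots J_{1,n}x_n,\\
&z_n=(1-\beta_n)u_n+\beta_nT_{i(n)}^{h(n)}u_n,\\
&y_n=(1-\alpha_n)u_n+\alpha_nz_n,\\
&C_{n+1}=\{w\in C_n:\|y_n-w\|^2\le\|x_n-w\|^2+\theta_n\},\\
&x_{n+1}=P_{C_{n+1}}f(x_n),
\end{aligned}\tag{3}$$
where $\theta_n=(k_{h(n)}-1)\rho_n^2+e_{h(n)}$. His control is cyclic:
$$n=(h(n)-1)N+i(n),\quad 1\le i(n)\le N.\tag{4}$$

**Theorem W** (see [9, Theorem 10]). *In addition to the standing assumptions of Section 2, let each $T_i$ be uniformly Lipschitz, let $\Omega$ be bounded, and put $\rho_n=\sup_{p\in\Omega}\|x_n-p\|$. If $f:C\to C$ is a Meir-Keeler contraction, then the sequence given by (3) and (4) converges strongly to $q=P_\Omega f(q)$.*

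Related work mostly enlarges the class of constraints. Wangkeeree and Nimana [10] treat quasi-nonexpansive mappings, Tianchai [11] treats asymptotic pseudocontractions, and Ge et al. [12] remove boundedness conditions. In all results known to us on the step $x_{n+1}=P_{C_{n+1}}f(x_n)$, the mapping $f$ is at least nonexpansive on $C$. For another scheme, Wu et al. [13] allow strong pseudocontractions, so that $I-f$ is still strongly monotone. In $\mathbb R^n$, Fukushima's method with vanishing steps [14] needs strong monotonicity only near the feasible set.

In Theorem W the contraction property both makes the iterates relatively compact and selects their limit. We separate these two roles. Compactness follows from a condition on $f$ which ignores compact perturbations and is automatic in finite dimensions. Selection needs a condition on $\Omega$ only. We keep (3), but use the greedy control
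$$(i(n),h(n))\in\operatorname{argmax}\{\|u_n-T_i^hu_n\|:1\le i\le N,\ h\in\{\ell_n,\ell_n+1\}\},\tag{5}$$
where $\ell_n\to\infty$ is any sequence of positive integers.

Our main result, Theorem 11, allows $f$ to be non-Lipschitz, $I-f$ to be nonmonotone, and $P_\Omega f$ to have several fixed points. Theorem 12 treats the control (4) and contains Theorem W. Example 13 shows that in general no control fixed in advance can replace (5). Theorems 14 and 15 show that the threshold in our compactness condition is optimal.

Several ingredients are classical. Rule (5) is a form of remotest-set control [15]. Feasibility of cluster points is proved as in Kelley's cutting-plane method [16]. Condensing mappings are due to Sadovskii [17], and Lemma 10 is a Lyapunov argument of the type found in Benaïm [18]. Summing the projection inequality along a trajectory, and building a counterexample from a prescribed trajectory in an enlarged space, are ideas from absolute stability theory; see Kharitenko and Scherer [19].

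## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The metric projection onto a nonempty closed convex set $K$ is nonexpansive, and a point $u\in K$ equals $P_Kx$ if and only if
$$\langle x-u,u-y\rangle\ge0,\quad\forall y\in K.\tag{6}$$
A mapping $S$ is *strictly nonexpansive* if $\|Sx-Sy\|<\|x-y\|$ for $x\ne y$. It is *compact* if it is continuous and maps bounded sets to relatively compact sets. A mapping $A$ is *$\mu$-inverse strongly monotone* if $\mu>0$ and $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ for all $x,y$.

Bifunctions are subject to the usual conditions, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [1, 2]). *Assume (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one $z=F_rx\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $F_r$ is firmly nonexpansive.*

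The next two lemmas are standard. We include their short proofs.

**Lemma 2.** *Let $F$ satisfy (A1)–(A4), let $A$ be $\mu$-inverse strongly monotone, and put $J=F_r(I-rA)$ with $0<r<2\mu$. Then $\mathrm{EP}(F,A)=\mathrm{Fix}(J)$ is closed and convex. For $p$ in this set and $x\in C$,*
$$\|Jx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\mu}\Big)\|x-Jx\|^2.$$

*Proof.* The two sets agree by the definition of $F_r$, and $J$ is nonexpansive. Put $v=r(Ax-Ap)$ and $s=2\mu/r-1$. Firm nonexpansiveness and inverse strong monotonicity give
$$\|Jx-p\|^2\le\|x-p-v\|^2-\|x-Jx-v\|^2\le\|x-p\|^2-s\|v\|^2-\|x-Jx-v\|^2.$$
Now use $s\|v\|^2+\|w-v\|^2\ge\frac s{1+s}\|w\|^2$. ∎

**Lemma 3.** *Let $T:C\to C$ be continuous and satisfy (2).*

(a) *For $x\in C$ and $p\in\mathrm{Fix}(T)$,*
$$(1-\lambda)\|x-T^nx\|^2\le2\langle x-T^nx,x-p\rangle+(k_n-1)\|x-p\|^2+e_n.$$

(b) *If $v_n\in C$, $v_n\to p$ and $T^nv_n\to p$, then $Tp=p$.*

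(c) *$\mathrm{Fix}(T)$ is closed and convex.*

*Proof.* Part (a) is (2) with $y=p$, expanded.

For (b), put $a_n=\|v_n-p\|$ and $b_n=\|T^nv_n-T^np\|$. By (2), $b_n\le\sqrt{k_n}\,a_n+\sqrt\lambda(a_n+b_n)+\sqrt{e_n}$, so $b_n\to0$. Hence $T^np\to p$, and continuity gives $Tp=p$.

For (c), closedness is clear. Let $x=tp_1+(1-t)p_2$ with $p_1,p_2\in\mathrm{Fix}(T)$ and $0\le t\le1$. Averaging (a) for $p_1$ and $p_2$ cancels the inner products. Thus $T^nx\to x$, and $Tx=x$. ∎

**Lemma 4** (see [20]). *If closed convex sets $C_n$ decrease to $K\neq\emptyset$, then $P_{C_n}x\to P_Kx$ for every $x\in H$.*

**Lemma 5** (see [6]). *If $f$ is a Meir-Keeler contraction on $C$, then for each $\epsilon>0$ there is $r\in(0,1)$ such that $\|f(x)-f(y)\|\le r\|x-y\|$ whenever $\|x-y\|\ge\epsilon$.*

**Lemma 6** (see [21, 22]). *Let $\emptyset\ne E\subset H$ and $g:E\to H$. If $g$ is Lipschitz, it extends to $H$ with the same constant. If $E$ is closed and $g$ is continuous, it extends continuously to $H$ with values in the convex hull of $g(E)$.*

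From now on, every viscosity mapping $f:C\to H$ is continuous and bounded on bounded sets. For a bounded set $E$, let $\chi(E)$ be the infimum of those $\epsilon$ for which finitely many balls of $H$ of radius $\epsilon$ cover $E$. The mapping $f$ is *condensing* if $\chi(f(E))<\chi(E)$ for all bounded $E\subset C$ with $\chi(E)>0$.

**Definition 7.** The *essential numerical radius* $w_e(f)\in[0,\infty]$ is the infimum of the numbers $r\ge0$ such that
$$\limsup_{l\to\infty}\Big[\sum_{j=1}^s\langle f(x_l^{j-1}),x_l^j-p^j\rangle-r\sum_{j=0}^s\|x_l^j-p^j\|^2\Big]\le0\tag{7}$$
for every $s\ge1$ and all sequences $\{x_l^j\}_l\subset C$ with $x_l^j\rightharpoonup p^j$, $0\le j\le s$.

**Lemma 8.**

(a) *We have $w_e(f+g)\le w_e(f)+w_e(g)$, and $w_e(f+\psi)=w_e(f)$ for compact $\psi$. If $\dim H<\infty$, then $w_e(f)=0$.*

(b) *If $f$ is $L$-Lipschitz, then $w_e(f)\le L$.*

(c) *A Meir-Keeler contraction on $C$ is strictly nonexpansive and condensing.*

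*Proof.* Subadditivity follows by adding (7) for $f$ and $g$. The inner product of a relatively compact sequence with a weakly null sequence tends to zero. Hence $w_e(\pm\psi)=0$, and (a) follows.

For (b), replace $f(x_l^{j-1})$ in (7) by $f(x_l^{j-1})-f(p^{j-1})$, which does not change the limit. Then use $2ab\le a^2+b^2$.

In (c), strict nonexpansiveness follows from Lemma 5. Let $\chi(E)=t>0$, and take $r$ from Lemma 5 with $\epsilon=t/2$. For $t'>t$, cover $E$ by finitely many balls of radius $t'$. After projecting the centres, we may assume that they lie in $C$. The balls of radius $\max\{t/2,rt'\}$ about the images of the centres cover $f(E)$. Hence $\chi(f(E))\le\max\{t/2,rt\}<t$. ∎

Let $\dim H=\infty$ and let $B$ be a bounded linear operator on $H$. Its essential numerical range $W_e(B)$ consists of the limits of $\langle Bv_l,v_l\rangle$, where $\{v_l\}$ is a weakly null sequence of unit vectors in the complexification of $H$. This set is nonempty and compact [23].

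**Lemma 9.** *Let $B$ be as above.*

(a) *$w_e(B)=\max\{|z|:z\in W_e(B)\}$.*

(b) *For each $z\in W_e(B)$ there is a closed subspace $Y\subset H$, isometrically identified as a real space with complex $\ell^2$, such that $P_YB|_Y-zI$ is compact.*

*Proof.* (a) Denote the maximum by $r_0$. In (7), put $a_l^j=x_l^j-p^j$ and $v_l(t)=\sum_ja_l^je^{\mathrm ijt}$. Up to $o(1)$, the bracket in (7) with $r=r_0$ equals
$$\frac1{2\pi}\int_0^{2\pi}\Big(\operatorname{Re}\big(e^{\mathrm it}\langle Bv_l(t),v_l(t)\rangle\big)-r_0\|v_l(t)\|^2\Big)\,dt.$$
The integrands are uniformly bounded. Their upper limit is nonpositive for each $t$, because $v_l(t)\rightharpoonup0$. Fatou's lemma gives $w_e(B)\le r_0$.

Conversely, let $\{v_l\}$ represent $z=|z|\zeta\in W_e(B)$, with $|\zeta|=1$, and let $r>w_e(B)$. Apply (7) to $x_l^j=\operatorname{Re}(\zeta^jv_l)$ and to $x_l^j=\operatorname{Im}(\zeta^jv_l)$, and add. This gives $s|z|\le(s+1)r$ for all $s$, so $|z|\le r$.

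(b) Let $\{v_l\}$ represent $z$, and put $Y_l=\operatorname{span}\{\operatorname{Re}v_l,\operatorname{Im}v_l\}$. Projections of $v_l$ onto a fixed finite-dimensional subspace tend to zero. Passing inductively to a subsequence and subtracting such projections, we may assume that $Y_l$ is orthogonal to $Y_{l'}+BY_{l'}+B^*Y_{l'}$ for $l'<l$, while $\|v_l\|\to1$ and $\langle Bv_l,v_l\rangle\to z$. We may also assume that the numbers $\langle x,y\rangle$ and $\langle Bx,y\rangle$, for $x,y\in\{\operatorname{Re}v_l,\operatorname{Im}v_l\}$, converge.

Define real-linear maps $E_k:\mathbb C\to H$ by $E_k\xi=\operatorname{Re}(\xi v_{2k})+\operatorname{Im}(\xi v_{2k+1})$. Then
$$\langle E_k\xi,E_k\xi'\rangle\to\operatorname{Re}(\xi\overline{\xi'}),\qquad\langle BE_k\xi,E_k\xi'\rangle\to\operatorname{Re}(z\xi\overline{\xi'}).$$
Discard finitely many $k$ and replace $E_k$ by the isometry $E_k(E_k^*E_k)^{-1/2}$. The limits are unchanged. Let $Y$ be the orthogonal sum of the ranges. Then $P_YB|_Y-zI$ is block diagonal, with two-dimensional blocks tending to zero. ∎

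For instance, $B(x,y)=(ty,0)$ on $\ell^2\oplus\ell^2$, with $1<t<2$, is not condensing but has $w_e(B)=t/2<1$.

A *strict Lyapunov function* for a self-mapping $S$ is a continuous real function $V$ with $V(Sx)<V(x)$ whenever $Sx\neq x$. If $S$ is strictly nonexpansive, then $V(x)=\|x-Sx\|$ is such a function, and $S$ has at most one fixed point.

**Lemma 10.** *Let $\{x_n\}$ be relatively compact, with set of cluster points $\omega$. Let $S:\omega\to\omega$ be such that $x_{n_l}\to p$ implies $x_{n_l+1}\to Sp$. If $S$ has a strict Lyapunov function $V$ and at most countably many fixed points, then $\{x_n\}$ converges to one of them.*

*Proof.* Choose $\hat x_n\in\omega$ with $x_n-\hat x_n\to0$, and put $v_n=V(\hat x_n)$. Suppose that $\{v_n\}$ diverges. Choose $t\notin V(\mathrm{Fix}(S))$ strictly between its lower and upper limits. Then $v_n\le t<v_{n+1}$ infinitely often, so some $p\in\omega$ satisfies $V(p)\le t\le V(Sp)$. This forces $Sp=p$ and $V(p)=t$, a contradiction.

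Thus $V$ is constant on $\omega$, and so $\omega=\mathrm{Fix}(S)$. It follows that $x_{n+1}-x_n\to0$. If $\omega$ contained two points $p\ne p'$, every number in $[0,\|p-p'\|]$ would be a cluster value of $\|x_n-p\|$. Then $\omega$ would be uncountable. ∎

**Standing assumptions.** Each $F_m$ satisfies (A1)–(A4), each $A_m$ is $\mu_m$-inverse strongly monotone, and $J_{m,n}=(F_m)_{r_{m,n}}(I-r_{m,n}A_m)$. Each $T_i:C\to C$ is continuous and satisfies (2). By taking maxima, we use the same $\lambda,k_n,e_n$ for all $i$. Finally, $\Omega\ne\emptyset$ and
$$0<a\le\alpha_n\le1,\qquad0<b\le\beta_n\le1-\lambda,\qquad r_{m,n}\in[c,d]\subset(0,2\mu_m).$$
By Lemmas 2 and 3, $\Omega$ is closed and convex.

We consider two conditions on $f$.

- (F1) Either $f$ is condensing or $w_e(f)<1$.
- (F2) There are $p_0\in\Omega$ and $R>0$ such that $D=\{x\in C:\|x-p_0\|\le R\}$ contains $x_1$, and $\|f(x)-p_0\|\le R$ for all $x\in D$.

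Condition (F2) holds for every $p_0\in\Omega$ and all large $R$ if $C$ is bounded or if $\limsup_{\|x\|\to\infty}\|f(x)\|/\|x\|<1$. By Lemma 5, this covers Meir-Keeler contractions. In (3) we take $\rho_n=2R$. If $\Omega$ is bounded, the choice $\rho_n=\sup_{p\in\Omega}\|x_n-p\|$ is also allowed.

## 3. Main Results

**Theorem 11.** *Under the standing assumptions, let $f:C\to H$ be continuous, bounded on bounded sets, and satisfy (F1) and (F2). Let $\{x_n\}$ be given by (3) and (5).*

(i) *The sequence is well defined and relatively compact. Its set $\omega$ of cluster points satisfies $\omega\subset\Omega$ and $P_\Omega f(\omega)=\omega$.*

(ii) *If $P_\Omega f:\Omega\to\Omega$ has a strict Lyapunov function and at most countably many fixed points, then $\{x_n\}$ converges strongly to a point $q=P_\Omega f(q)$.*

(iii) *In particular, if $P_\Omega f$ is strictly nonexpansive on $\Omega$, then it has exactly one fixed point, and $\{x_n\}$ converges strongly to it.*

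*Proof.* There are six steps. The first four use no property of the control except $h(n)\to\infty$.

*Step 1. We have $x_n\in D$ and $\Omega\cap D\subset C_n$ for all $n$.*

Each $C_n$ is closed and convex, because the inequality defining it is affine in $w$. The claim holds for $n=1$. Assume it for $n$, and let $p\in\Omega\cap D$. Put
$$u_n^0=x_n,\qquad u_n^m=J_{m,n}u_n^{m-1},\qquad\nu=\min_m\Big(1-\frac d{2\mu_m}\Big)>0.$$
Lemma 2 gives $\|u_n-p\|\le\|x_n-p\|\le\rho_n$.

Write $t_n=\alpha_n\beta_n\in[ab,1-\lambda]$ and $v_n=u_n-T_{i(n)}^{h(n)}u_n$, so that $y_n=u_n-t_nv_n$. By Lemma 3(a),
$$\|y_n-p\|^2\le\|u_n-p\|^2-t_n(1-\lambda-t_n)\|v_n\|^2+t_n\theta_n\le\|u_n-p\|^2+\theta_n.$$
Using Lemma 2 again, we obtain
$$\|y_n-p\|^2\le\|x_n-p\|^2-\nu\sum_{m=1}^M\|u_n^m-u_n^{m-1}\|^2+\theta_n.\tag{8}$$
Hence $p\in C_{n+1}$. In particular $p_0\in C_{n+1}$, so $x_{n+1}$ is defined and $\|x_{n+1}-p_0\|\le\|f(x_n)-p_0\|\le R$. This completes the induction.

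It follows that $\{\rho_n\}$ is bounded and $\theta_n\to0$. The set $K=\bigcap_nC_n$ contains $\Omega\cap D$ and every weak cluster point of $\{x_n\}$.

*Step 2. The set $E=\{x_n:n\ge1\}$ is relatively compact.*

Suppose first that $f$ is condensing. Cover $f(E)$ by balls of radius $\epsilon$ with centres $w_1,\dots,w_s$. Each $x_{n+1}$ is within $\epsilon$ of some $P_{C_{n+1}}w_j$, and $P_{C_{n+1}}w_j\to P_Kw_j$ by Lemma 4. Thus $\chi(E)\le\chi(f(E))$, which forces $\chi(E)=0$.

Suppose next that $w_e(f)<r<1$. By a diagonal argument, every subsequence has a further subsequence $\{x_{n_l}\}$ such that, for each $j\ge0$,
$$x_{n_l-j}\rightharpoonup q_j\in K,\qquad\|x_{n_l-j}-q_j\|\to\sigma_j\le2R.$$
Since $q_j\in C_{n_l-j}$, inequality (6) gives $\langle f(x_{n_l-j-1})-x_{n_l-j},x_{n_l-j}-q_j\rangle\ge0$. Therefore
$$\liminf_{l\to\infty}\langle f(x_{n_l-j-1}),x_{n_l-j}-q_j\rangle\ge\sigma_j^2.\tag{9}$$
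Put $\Sigma_s=\sum_{j=0}^s\sigma_j^2$. Applying (7) to $x_l^j=x_{n_l-s+j}$ and using (9), we get $\Sigma_{s-1}\le r\Sigma_s$ for every $s\ge1$. Hence
$$\sigma_0^2\le r^s\Sigma_s\le4R^2(s+1)r^s\longrightarrow0\quad(s\to\infty).$$
So $x_{n_l}\to q_0$ strongly.

*Step 3. If $x_{n_l}\to p$, then $x_{n_l+1}\to P_Kf(p)$. Moreover, $P_Kf(\omega)=\omega$.*

By continuity of $f$ and Lemma 4,
$$\|x_{n_l+1}-P_Kf(p)\|\le\|f(x_{n_l})-f(p)\|+\|P_{C_{n_l+1}}f(p)-P_Kf(p)\|\to0.$$
This gives $P_Kf(\omega)\subset\omega$. For the reverse inclusion, apply the same fact to a convergent subsequence of $\{x_{n_l-1}\}$.

*Step 4. If $x_{n_l}\to p$, then $u_{n_l}\to p$, $v_{n_l}\to0$, and $p\in\mathrm{EP}(F_m,A_m)$ for every $m$.*

Since $p\in K$, we have $\|y_n-p\|^2\le\|x_n-p\|^2+\theta_n$ for all $n$. Hence $y_{n_l}\to p$. Inequality (8), applied with $p_0$, now gives $u_{n_l}^m\to p$ for every $m$. Consequently $\|v_{n_l}\|\le\|u_{n_l}-y_{n_l}\|/(ab)\to0$.

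For $y\in C$, the definition of $u_n^m$ and (A2) give
$$F_m(y,u_n^m)\le\langle A_mu_n^{m-1},y-u_n^m\rangle+r_{m,n}^{-1}\langle y-u_n^m,u_n^m-u_n^{m-1}\rangle.$$
By (A4) and continuity of $A_m$, it follows that $F_m(y,p)\le\langle A_mp,y-p\rangle$ for all $y\in C$. For $y^t=ty+(1-t)p$ with $0<t\le1$, we obtain
$$0=F_m(y^t,y^t)\le tF_m(y^t,y)+(1-t)t\langle A_mp,y-p\rangle.$$
Divide by $t$ and let $t\downarrow0$. By (A3), $p\in\mathrm{EP}(F_m,A_m)$.

*Step 5. We have $\omega\subset\Omega$.*

Let $x_{n_l}\to p$ and fix $i$. By (5) and Step 4, both $T_i^{\ell_n}u_n$ and $T_i(T_i^{\ell_n}u_n)$ tend to $p$ along $n=n_l$. Since $T_i$ is continuous, $T_ip=p$.

*Step 6. We have $P_Kf=P_\Omega f$ on $\omega$, and the theorem follows.*

Let $p\in\omega$. By (F2), $P_\Omega f(p)\in\Omega\cap D\subset K$. Hence
$$\|f(p)-P_Kf(p)\|\le\|f(p)-P_\Omega f(p)\|.$$
Also $P_Kf(p)\in\omega\subset\Omega$. Uniqueness of the nearest point in $\Omega$ gives $P_Kf(p)=P_\Omega f(p)$.

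Together with Step 3, this proves (i). Lemma 10 with $S=P_\Omega f|_\omega$ proves (ii). Assertion (iii) is the case $V(x)=\|x-P_\Omega f(x)\|$. ∎

For example, let $C=[-1,1]^2$, $\Omega=[-1,1]\times\{0\}$ and $f(s,t)=(s/2+\sqrt{|t|},\,3t)$. Part (iii) applies, although $f$ is not Lipschitz and $I-f$ is not monotone. No relaxation $(1-\gamma)I+\gamma f$ with $\gamma>0$ is nonexpansive, so damping does not reduce this case to Theorem W.

For the cyclic control we have the following result.

**Theorem 12.** *Under the assumptions of Theorem 11, suppose also that $f$ is strictly nonexpansive on $C$. Then the sequence given by (3) and (4) converges strongly to the unique point $q=P_\Omega f(q)$. In particular, this holds for every Meir-Keeler contraction, without uniform Lipschitz continuity of the $T_i$ and, when $\rho_n=2R$, without boundedness of $\Omega$.*

*Proof.* Steps 1–4 remain valid. Since $P_Kf$ is strictly nonexpansive, Lemma 10 shows that $x_n\to q$ for some $q$. By Step 4, $q$ solves every equilibrium problem, $u_n\to q$ and $v_n\to0$. Thus $T_i^hu_{(h-1)N+i}\to q$ as $h\to\infty$, and Lemma 3(b) gives $T_iq=q$. So $q\in\Omega$, and Step 6 gives $q=P_\Omega f(q)$. The last assertion follows from Lemma 8(c) and the remark after (F2). ∎

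**Example 13.** No control fixed in advance can replace (5) in Theorem 11. Let $C=[-1,1]$, $M=1$, $F_1=0$ and $A_1=0$. Let $T_1,T_2$ be the projections onto $I_1=[-1,0]$ and $I_2=[0,1]$, with $\theta_n=0$. Then $\Omega=\{0\}$, and $f(x)=1-2|x|$ satisfies the hypotheses of Theorem 11(iii).

Let $\{i(n)\}$ and $\{h(n)\}$ be prescribed. Since $f(I_1)=f(I_2)=C$, compactness gives a point $x_1$ with $f^{n-1}(x_1)\in I_{i(n)}$ for all $n$. By induction, $y_n=x_n$, $C_n=C$ and $x_{n+1}=f(x_n)$. This sequence does not converge to $0$, because $f(0)=1$.

We turn to the optimality of the bound $w_e(f)<1$. Call $f:H\to H$ *admissible* if (3) and (5), with $f+\psi$ in place of $f$, converge strongly to the point of $\Omega$ for every compact $\psi$, every bounded $C$, every $x_1\in C$, and all data satisfying the standing assumptions with $\Omega$ a singleton. By Theorem 11 and Lemma 8(a), $w_e(f)<1$ implies that $f$ is admissible.

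In both counterexamples below we take $M=N=1$, $F_1=0$, $T_1=I$, $\lambda=e_n=0$, $k_n=\alpha_n=\beta_n=1$, $A_1=A$ and $r_{1,n}=r$. Then
$$\Omega=\mathrm{VI}(C,A),\qquad\theta_n=0,\qquad y_n=P_C(x_n-rAx_n).\tag{10}$$

**Theorem 14.** *A bounded linear operator $B$ on $H$ is admissible if and only if $w_e(B)<1$.*

*Proof.* Only necessity remains. Let $w_e(B)\ge1$, so that $\dim H=\infty$. By Lemma 9, choose $z=|z|\zeta\in W_e(B)$ with $|z|\ge1$, and a corresponding subspace $Y$ with complex orthonormal basis $\{\mathbf e_k\}$. Let $C$ be the closed unit ball of $Y$.

List the pairs $(k,j)$ with $0\le j<k$ lexicographically. If $(k,j)$ is the $n$th pair, put
$$s_n=\cos\frac{\pi j}{2k}\,\mathbf e_k+\sin\frac{\pi j}{2k}\,\mathbf e_{k+1},\qquad\xi_n=\zeta^ns_n.$$
The $\xi_n$ are distinct unit vectors tending weakly to zero, so they form a closed discrete set. Since $s_{n+1}-s_n\to0$,
$$|z|\xi_{n+1}-P_YB\xi_n=|z|\zeta^{n+1}(s_{n+1}-s_n)-(P_YB-zI)\xi_n\to0.$$
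Lemma 6 gives a compact $\psi$ with $\psi(\xi_n)=|z|\xi_{n+1}-P_YB\xi_n$. Since $P_C=P_CP_Y$,
$$P_C(B+\psi)(\xi_n)=P_C(|z|\xi_{n+1})=\xi_{n+1}.\tag{11}$$

Put $c_{k,j}=\cos\frac{\pi j}{2k}$ and $\tau_k=\min_{0\le j<k}c_{k,j}(c_{k,j}-c_{k,j+1})\in(0,1]$. Choose numbers $0<a_k\le\tau_k$ with $a_{k+1}\le a_k\tau_k/2$. Let $A$ multiply the $k$th coordinate by $a_k$. Then $A$ is $1$-inverse strongly monotone and $\mathrm{VI}(C,A)=\{0\}$. Take $r=1$.

By (10), the constraint generated at $\xi_n$ is $2\langle A\xi_n,\xi_n-w\rangle\ge\|A\xi_n\|^2$. If $n$ corresponds to $(k,j)$ and $m>n$, then the $k$th coordinate of $\xi_m$ has modulus at most $c_{k,j+1}$. Hence
$$2\langle A\xi_n,\xi_n-\xi_m\rangle\ge2(a_k\tau_k-a_{k+1})\ge a_k^2\ge\|A\xi_n\|^2.$$
Thus every later $\xi_m$ satisfies this constraint. Starting from $x_1=\xi_1$, induction and (11) give $x_n=\xi_n$ for all $n$. This sequence does not converge strongly. ∎

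**Theorem 15.** *Let $f:H\to H$ be continuous and bounded on bounded sets. If $w_e(f)<1$, then $f\oplus g$ is admissible for every linear operator $g$ on a Hilbert space with $\|g\|<1$. If $w_e(f)>1$, then $f\oplus g$ is not admissible for some such $g$.*

*Proof.* Adding (7) for the two components gives $w_e(f\oplus g)\le\max\{w_e(f),\|g\|\}$. This proves the first assertion. Assume now that $w_e(f)>1$.

*Step 1. The first component of the trajectory.*

Choose sequences violating (7) for $r=1$. Passing to a subsequence, assume that $f(x_l^j)\rightharpoonup v^j$, and put $a_l^j=x_l^j-p^j$ and $b_l^j=f(x_l^j)-v^j$. We may assume that the limits
$$\delta^0=\lim_l\|a_l^0\|^2,\qquad\delta^j=\lim_l\langle a_l^j-b_l^{j-1},a_l^j\rangle\quad(1\le j\le s)$$
exist and that $\sum_{j=0}^s\delta^j=-2(s+1)\eta$ for some $\eta>0$.

List the points $x_1^0,\dots,x_1^s,x_2^0,\dots,x_2^s,\dots$ as $X_1,X_2,\dots$, and index $a_n,b_n,p_n,v_n,\delta_n$ accordingly. The last three sequences have period $s+1$. Put $c_n=a_n-b_{n-1}$ for $n\ge2$.

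The sequences $a_l^j$ and $b_l^j$ are weakly null. By thinning the index $l$ before forming the list, we can make their inner products with every $p^{j'}$, and with every $a_{l'}^{j'}$ for $l'\ne l$, uniformly small. We may therefore assume that
$$|\langle c_n,X_n\rangle-\delta_n|\le\frac\eta4,\qquad|\langle c_n,X_m\rangle|\le\frac\eta4\quad\text{if }|m-n|>s+1.\tag{12}$$
Fix $Q\ge\eta$ with $|\langle c_n,X_m\rangle|\le Q$ for all $n,m$.

*Step 2. The contraction.*

Let $U\mathbf e_n=\mathbf e_{n+1}$ be the shift on real $\ell^2(\mathbb Z)$. Put
$$\Lambda=\sum_{j=1}^{s+1}o_j(U^j-U^{-j}),\qquad o_1=11Q,\quad o_j=2Q\ \ (j\ge2).$$
On $\ell^2(\mathbb Z)\oplus\mathbb R$, let $g$ be $(I-t^{-2}(\eta I+\Lambda))U$ on the first summand and zero on the second. Since $\Lambda$ is skew-adjoint,
$$\|g\|^2\le(1-\eta t^{-2})^2+t^{-4}\|\Lambda\|^2<1$$
for large $t$.

The numbers $-\delta_n-2\eta$ sum to zero over a period. Hence they equal $\sigma_n-\sigma_{n-1}$ for a periodic sequence $\{\sigma_n\}$. Put $t_n=t+\sigma_n/t$ and
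$$d_n=t_n\mathbf e_n-g(t_{n-1}\mathbf e_{n-1})=(t_n-t_{n-1})\mathbf e_n+t_{n-1}t^{-2}(\eta I+\Lambda)\mathbf e_n.$$
As $t\to\infty$, the number $\langle d_n,t_m\mathbf e_m\rangle$ tends to $-\delta_n-\eta$ if $m=n$, and to $\pm o_j$ if $m=n\pm j$ with $1\le j\le s+1$. The convergence is uniform in $n$, and the number is zero for all other $m$. Fix $t$ so large that $\|g\|<1$, all $t_n\ge1$, and all these errors are at most $\eta/4$.

*Step 3. The compact perturbation.*

Put $Z_n=(X_n,t_n\mathbf e_n,0)$, and choose $\kappa>0$ with $\kappa^2\ge3\sup_n(\|c_n\|^2+\|d_n\|^2)$. The $Z_n$ are bounded and at mutual distance at least $1$. The vectors $(p_{n+1}-v_n,0,-\kappa)$ take finitely many values. By Lemma 6, there is a compact $\psi$ with $\psi(Z_n)=(p_{n+1}-v_n,0,-\kappa)$. For $\Phi=f\oplus g+\psi$ we obtain
$$G_n:=Z_n-\Phi(Z_{n-1})=(c_n,d_n,\kappa),\qquad\langle G_n,G_m\rangle\ge\tfrac23\kappa^2\ge\tfrac12\|G_m\|^2.\tag{13}$$
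By (12) and Step 2,
$$\begin{aligned}
&-\tfrac32\eta\le\langle G_n,Z_n\rangle\le-\tfrac12\eta,\\
&\langle G_n,Z_m\rangle\ge-\tfrac14\eta\quad(m>n),\\
&\langle G_n,Z_m\rangle\ge-4Q\quad(m\ne n-1),\\
&\Delta_n:=\langle G_n,Z_n-Z_{n-1}\rangle\ge8Q.
\end{aligned}\tag{14}$$

*Step 4. The variational inequality.*

For $n\ge1$, put $\tau_n=\Delta_{n+1}/\|G_{n+1}\|^2$ and $w_n=\tau_nG_{n+1}$. Then $\tau_n\ge\tau:=6Q/\kappa^2$ and $\langle w_n,Z_{n+1}-Z_n\rangle=\|w_n\|^2$. In particular, $\{w_n\}$ is bounded. By (13) and (14),
$$\langle w_n,Z_n+w_n\rangle\le-\tfrac12\tau\eta,\qquad\langle w_n,Z_m+w_m\rangle\ge\tau_n\big(-4Q+\tfrac12\Delta_{m+1}\big)\ge0\quad(m\ne n).$$
Set $Z_0=w_0=0$. Expanding the square gives, for distinct $n,m\ge0$,
$$\|(Z_n+2w_n)-(Z_m+2w_m)\|^2\le\|Z_n-Z_m\|^2-2\tau\eta.\tag{15}$$
All these vectors are bounded. Hence, for $r\in(0,1)$ close to $1$, the map $Z_n\mapsto Z_n+(2/r)w_n$, $n\ge0$, has Lipschitz constant less than $1$. By Lemma 6, it extends to a contraction $\Psi$ of the whole space.

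The mapping $A=I-\Psi$ is strongly monotone and $\frac12$-inverse strongly monotone. It satisfies $A0=0$ and $rAZ_n=-2w_n$. Let $C$ be a closed ball about $0$ containing all $Z_n$. Then $\mathrm{VI}(C,A)=\{0\}$.

*Step 5. The iterates.*

Start from $x_1=Z_1$, and suppose that $x_j=Z_j$ for $j\le n$. By (10) and (15) with $m=0$, we have $y_j=Z_j+2w_j$. The constraint generated at step $j$ is $\langle w_j,x-Z_j\rangle\ge\|w_j\|^2$. Therefore
$$C_{n+1}=\{x\in C:\langle G_j,x-Z_j\rangle\ge0,\ 2\le j\le n+1\}.$$
By (14), $Z_{n+1}\in C_{n+1}$. Since $\Phi(Z_n)=Z_{n+1}-G_{n+1}$, criterion (6) gives $x_{n+1}=Z_{n+1}$. Thus $x_n=Z_n$ for all $n$, and no subsequence converges strongly. ∎

For nonlinear mappings that are not condensing, the borderline case $w_e(f)=1$ is not decided here.

As a special case of Theorem 11, we can solve variational inequalities over $\Omega$ whose operator need not be monotone on $C$.

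**Theorem 16.** *Under the standing assumptions, let $C$ be bounded. Let $G=G_0+\psi:C\to H$, where $G_0$ is $\kappa$-strongly monotone and $L$-Lipschitz and $\psi$ is compact. Let $0<\gamma<2\kappa/L^2$, and assume one of the following.*

(a) *$\gamma\|Gx-Gy\|^2<2\langle Gx-Gy,x-y\rangle$ for all distinct $x,y\in\Omega$.*

(b) *On $\Omega$, the mapping $G$ is $L'$-Lipschitz with $\gamma L'<2$ and equals the gradient of a function $\varphi$ differentiable near $\Omega$. The set $\mathrm{VI}(\Omega,G)$ is at most countable.*

*Then the sequence given by (3) and (5) with $f=I-\gamma G$ converges strongly to a point of $\mathrm{VI}(\Omega,G)$.*

*Proof.* The mapping $I-\gamma G_0$ is a contraction, so $w_e(f)<1$ by Lemma 8. Condition (F2) holds because $C$ is bounded. By (6), the fixed points of $S=P_\Omega f$ form the set $\mathrm{VI}(\Omega,G)$.

In case (a), $f$ is strictly nonexpansive on $\Omega$, and Theorem 11(iii) applies. In case (b), inequality (6) gives $\langle Gx,Sx-x\rangle\le-\|Sx-x\|^2/\gamma$ for $x\in\Omega$. Integrating along the segment from $x$ to $Sx$, we obtain
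$$\varphi(Sx)\le\varphi(x)-\Big(\frac1\gamma-\frac{L'}2\Big)\|Sx-x\|^2.$$
Thus $\varphi$ is a strict Lyapunov function, and Theorem 11(ii) applies. ∎

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[3] D. R. Sahu, H. K. Xu, and J. C. Yao, "Asymptotically strict pseudocontractive mappings in the intermediate sense," *Nonlinear Analysis*, vol. 70, pp. 3502–3511, 2009.

[4] C. S. Hu and G. Cai, "Convergence theorems for equilibrium problems and fixed point problems of a finite family of asymptotically k-strictly pseudocontractive mappings in the intermediate sense," *Computers and Mathematics with Applications*, vol. 61, pp. 79–93, 2011.

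[5] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[6] T. Suzuki, "Moudafi's viscosity approximations with Meir-Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[7] Y. Kimura and K. Nakajo, "Viscosity approximations by the shrinking projection method in Hilbert spaces," *Computers and Mathematics with Applications*, vol. 63, pp. 1400–1408, 2012.

[8] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[9] D.-J. Wen, "Viscosity-projection method for a family of general equilibrium problems and asymptotically strict pseudocontractions in the intermediate sense," 2013.

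[10] R. Wangkeeree and N. Nimana, "Viscosity approximations by the shrinking projection method of quasi-nonexpansive mappings for generalized equilibrium problems," *Journal of Applied Mathematics*, Article ID 235474, 2012.

[11] P. Tianchai, "Shrinking projection method of fixed point problems for asymptotically pseudocontractive mapping in the intermediate sense and mixed equilibrium problems in Hilbert spaces," *Journal of Applied Mathematics*, Article ID 187421, 2012.

[12] C.-S. Ge, N.-F. Yu, and L. Zhao, "Strong convergence of iterative algorithms with variable coefficients for generalized equilibrium problems, variational inequality problems and fixed point problems," *Fixed Point Theory and Applications*, article 257, 2013.

[13] C. Wu, S. Y. Cho, and M. Shang, "Moudafi's viscosity approximations with demi-continuous and strong pseudo-contractions for non-expansive semigroups," *Journal of Inequalities and Applications*, Article ID 645498, 2010.

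[14] M. Fukushima, "A relaxed projection method for variational inequalities," *Mathematical Programming*, vol. 35, pp. 58–70, 1986.

[15] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, pp. 367–426, 1996.

[16] J. E. Kelley, "The cutting-plane method for solving convex programs," *Journal of the SIAM*, vol. 8, pp. 703–712, 1960.

[17] B. N. Sadovskii, "A fixed-point principle," *Functional Analysis and Its Applications*, vol. 1, pp. 151–153, 1967.

[18] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, pp. 1–68, Springer, 1999.

[19] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992, 2022.

[20] M. Tsukada, "Convergence of best approximations in a smooth Banach space," *Journal of Approximation Theory*, vol. 40, pp. 301–309, 1984.

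[21] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.

[22] J. Dugundji, "An extension of Tietze's theorem," *Pacific Journal of Mathematics*, vol. 1, pp. 353–367, 1951.

[23] P. A. Fillmore, J. G. Stampfli, and J. P. Williams, "On the essential numerical range, the essential spectrum, and a problem of Halmos," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 33, pp. 179–192, 1972.
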